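\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Limit Laws of Ranked Quotients\\ from Symmetry and Lack of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the limit theorem of Zhang, Hu, Lu and Liu for quotients of the order statistics of two independent exponential samples. The difficult part of that theorem is an explicit limit law for the largest of the first $\ell$ quotients, with coefficients taken from Borel's triangle. We use lack of memory and one cyclic shift to write this law as a single beta integral, from which the binomial theorem gives the coefficients. No recursion, path count or summation identity is needed. One exponential bound handles the middle and right ranks together, and consistency of sample quantiles completes the necessary and sufficient condition. The argument also covers the ranks omitted from the original theorem, and shows that the maximum over all ranks has limiting distribution function $(1-1/t)^+$.
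\end{abstract}

\noindent{\bf keywords:} Borel's triangle, exponential order statistics, random walks, ranked quotients.

\section{Introduction}\label{sec:intro}

A distributional assumption can be checked by moving the data to the unit exponential scale and comparing them, rank by rank, with a simulated exponential sample. \citet{ZHLL} make this comparison through quotients, and base their method of necessary and sufficient estimation on it. Their central result has three parts. The largest quotient tends to one over the middle ranks, and also over a fixed number of top ranks. Over the lowest $\ell$ ranks it has a non-degenerate limit, whose distribution function they find explicitly.

The explicit formula, which their appendix calls the main theorem, accounts for most of the work. By the authors' count its proof takes twelve lemmas and theorems. It derives recursions for the finite-sample distribution, expands them in powers of $1/n$, follows the leading coefficients through Catalan's trapezoids, and finally passes from Catalan's triangle to Borel's triangle. The middle and right parts have separate proofs, based on Hoeffding's inequality and on extreme value theory.

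We know of no later proof, but a second route can be assembled from the literature. The limit at the left end is the probability that one Poisson process stays ahead of another for $\ell$ arrivals. This is a ballot problem, and its solution in terms of Catalan numbers is known; see \citet[Lemma~B.3]{FS} and \citet[Appendix~C]{BBS}. Catalan's triangle can then be converted into Borel's triangle, whose closed form is due to Barry; see \citet[equations (3) and (5)]{CY}. When written out in full, that route requires both the solution of the ballot problem and the evaluation of a binomial sum.

This paper dispenses with both steps. The limit law is the probability that a certain random walk is positive at times $1,\ldots,\ell$. A few lines show that this probability is $\EE S_\ell^+/\ell$, where $S_\ell$ is the position at the last time and $x^+=\max\{x,0\}$. Since $S_\ell$ is a difference of two gamma variables, it only remains to integrate a polynomial. The devices we use are classical and are credited where they appear. Our contribution is the proof obtained by combining them.

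Section~\ref{sec:theory} states two basic propositions and the limit theorems. Section~\ref{sec:inference} gives a consequence for testing, and Section~\ref{sec:discussion} discusses the scope of the argument. The Appendix proves every statement, without using any result of \citet{ZHLL}. The explicit formula needs only Appendices~\ref{app:walk} and~\ref{app:left}.

\section{Theory of Ranked Quotients}\label{sec:theory}

\subsection{Motivations}\label{sec:motiv}

\begin{definition}
Let $X_{(1)}\le\cdots\le X_{(n)}$ and $Y_{(1)}\le\cdots\le Y_{(n)}$ be the order statistics of two independent random samples of positive variables. For a nonempty set $\Lambda\subseteq\{1,\ldots,n\}$, the two maximum ranked quotients are
\[
q_{n,\Lambda}=\max_{i\in\Lambda}\frac{X_{(i)}}{Y_{(i)}},
\qquad
q'_{n,\Lambda}=\max_{i\in\Lambda}\frac{Y_{(i)}}{X_{(i)}}.
\]
\end{definition}

Except in Theorem~\ref{thm:iff}, both samples are unit exponential. Let $\xi_1,\eta_1,\xi_2,\eta_2,\ldots$ be independent unit exponential variables. By the representation of \citet{Renyi}, we may take
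\begin{equation}\label{eq:renyi}
X_{(i)}=\sum_{j=1}^i w_j\xi_j,\qquad
Y_{(i)}=\sum_{j=1}^i w_j\eta_j,\qquad
w_j=\frac1{n+1-j},
\end{equation}
simultaneously for $1\le i\le n$. Indeed, the substitution $z_j=(x_j-x_{j-1})/w_j$, with $x_0=0$, turns the density $n!\,e^{-\sum x_j}$ on $0<x_1<\cdots<x_n$ into the density $e^{-\sum z_j}$ on $(0,\infty)^n$.

For $t>0$, the inequality $X_{(i)}/Y_{(i)}<t$ therefore says that a weighted sum of the variables $\eta_j-\xi_j/t$ is positive. At the left end the weights are asymptotically equal. This leads to the random walk
\begin{equation}\label{eq:walk}
S_0=0,\qquad S_i=Z_1+\cdots+Z_i,\qquad Z_j=\eta_j-\xi_j/t.
\end{equation}

\subsection{Basic Properties}\label{sec:basic}

The first proposition replaces a condition on the whole path by an expectation involving only its endpoint.

\begin{prop}\label{prop:walk}
For every $t>0$ and every integer $\ell\ge1$,
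\[
\PP(S_1>0,\ldots,S_\ell>0)=\frac1\ell\,\EE S_\ell^+.
\]
\end{prop}

\begin{remark}
Proposition~\ref{prop:walk} is a continuous counterpart of the ballot theorem \citep{Takacs}, and we do not claim it as new. Its proof has two steps. The first uses lack of memory, a standard device for walks with an exponential tail \citep[Chapter~XII]{Feller}. The second computes $\EE\min_{1\le i\le\ell}S_i^+$, a quantity treated by \citet{Strait}. For that step we adapt the cyclic-shift proof, usually attributed to Dyson, of the formula of \citet{Kac} for the expected maximum of a walk.
\end{remark}

The second proposition bounds a single quotient at any rank.

\begin{prop}\label{prop:tail}
Let $t>1$ and $\rho=4t/(1+t)^2$, so that $0<\rho<1$. For $1\le i\le n$,
\[
\PP(X_{(i)}>tY_{(i)})\le\rho^{\nu_i},
\qquad\text{where }\nu_i=\frac{w_1+\cdots+w_i}{w_i}.
\]
\end{prop}

This is a Chernoff bound, in which the unequal weights are handled by the convexity argument of \citet{Janson}.

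\subsection{Limit Behavior of Ranked Quotients}\label{sec:limit}

We begin with the ranks away from the left end.

\begin{theorem}[Middle and right ranks]\label{thm:mid}
Let $t>1$ and $\rho=4t/(1+t)^2$. For every integer $a\ge0$,
\begin{equation}\label{eq:uniform}
\limsup_{n\to\infty}\,
\PP\Big(\frac{X_{(i)}}{Y_{(i)}}\notin[1/t,t]\text{ for some }a<i\le n\Big)
\le 2\sum_{i>a}\rho^{i/2}.
\end{equation}
Consequently, for any nonempty sets $\Lambda_n\subseteq\{1,\ldots,n\}$ with $\min\Lambda_n\to\infty$,
\[
q_{n,\Lambda_n}\xrightarrow{P}1
\quad\text{and}\quad
q'_{n,\Lambda_n}\xrightarrow{P}1.
\]
\end{theorem}

Taking $\Lambda_n=\{n-r+1,\ldots,n\}$ with $r$ fixed gives Theorem~2.3 of \citet{ZHLL}. Their Theorem~2.2 concerns the middle ranks
\begin{equation}\label{eq:middle}
\Lambda_m=\{i\in\mathbb N:\alpha_nn<i<\beta_nn\},\qquad 0<\alpha_n<\beta_n<1,
\end{equation}
under the condition $\min\{\alpha_n,1-\beta_n\}/\sqrt{(\log n)/n}\to\infty$. It also follows, since Theorem~\ref{thm:mid} needs only that $\Lambda_m$ be nonempty and $n\alpha_n\to\infty$.

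The next result is the main theorem. It is their Theorem~2.4, with the middle expression in \eqref{eq:main} added.

\begin{theorem}[Left ranks]\label{thm:left}
Fix an integer $\ell\ge1$. As $n\to\infty$, the variable $\max_{1\le i\le\ell}X_{(i)}/Y_{(i)}$ converges in distribution to a non-degenerate law on $(0,\infty)$ with a continuous distribution function $R_\ell$. For $t>0$ and $k=1+1/t$,
\begin{equation}\label{eq:main}
R_\ell(t)=\frac1\ell\,\EE S_\ell^+
=\frac1{k^{2\ell-1}}\sum_{j=0}^{\ell-1}(-1)^jB_{\ell-1,j}\,k^{\ell-j-1},
\end{equation}
where
\[
B_{m,j}=\frac1{m+1}\binom{2m+2}{m-j}\binom{m+j}{m}.
\]
\end{theorem}

The numbers $B_{m,j}$ form Borel's triangle. The last expression in \eqref{eq:main} is a polynomial in $1/k=t/(1+t)$ without constant term, and in this form it also gives the correct value $R_\ell(0)=0$.

Finally, we allow other sampling distributions.

\begin{theorem}[Necessity and sufficiency]\label{thm:iff}
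Let the $X$ and $Y$ samples have distribution functions $F$ and $G$, both concentrated on $(0,\infty)$. In \eqref{eq:middle}, suppose that $\alpha_n\to0$, $n\alpha_n\to\infty$ and $\beta_n\to1$. If
\begin{equation}\label{eq:two}
q_{n,\Lambda_m}\xrightarrow{P}1
\quad\text{and}\quad
q'_{n,\Lambda_m}\xrightarrow{P}1,
\end{equation}
then $F=G$. When $F$ is unit exponential, \eqref{eq:two} holds if and only if $G$ is unit exponential.
\end{theorem}

The choice $\alpha_n=1-\beta_n=\sqrt{(\log n)(\log\log n)/n}$ gives Theorems~2.5 and~2.6 of \citet{ZHLL}.

\section{The Inference}\label{sec:inference}

The simulations of \citet{ZHLL} suggest that the maximum over all ranks has a non-degenerate limit. Their theorems do not establish this, because two ranges of ranks lie between the three parts, and they leave those ranges for future work. Theorem~\ref{thm:mid} covers both ranges. The limit then follows from the law of large numbers applied to $R_\ell(t)=\EE(S_\ell/\ell)^+$.

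\begin{corollary}\label{cor:all}
Let $q_n=\max_{1\le i\le n}X_{(i)}/Y_{(i)}$. For every $t>0$,
\[
\lim_{n\to\infty}\PP(q_n\le t)=(1-1/t)^+.
\]
\end{corollary}

At $t=1$ this recovers their Proposition~2.1, that $\PP(q_n>1)\to1$. It also calibrates a test of a fully specified continuous distribution function $F_0$. Transform the observations by $y\mapsto-\log(1-F_0(y))$, and compute $q_n$ against an independent simulated unit exponential sample. For $0<\alpha<1$, rejecting when $q_n>1/\alpha$ gives a test of asymptotic level $\alpha$.

\section{Discussion}\label{sec:discussion}

The proof accounts for the form of \eqref{eq:main}. Equation~\eqref{eq:beta} below says that
\[
R_\ell(t)=2\,\EE(1-kV)^+,\qquad V\sim\mathrm{Beta}(\ell,\ell).
\]
Thus a row of Borel's triangle arises by integrating the symmetric beta density twice, and the alternating signs come from its factor $(1-u)^{\ell-1}$. Catalan's triangle plays no part in the calculation.

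The other results have classical one-sample relatives. For the empirical distribution function $F_n$ of a sample from a continuous $F$, \citet{Daniels} showed that $\sup F_n/F$ has exactly the law that appears in Corollary~\ref{cor:all}. For uniform samples, convergence of such ratios to one away from the left end is studied by \citet{Wellner}.

Our subject has been the limit theory. Because we let $n\to\infty$ before computing, we do not obtain the finite-sample recursions that occur in the original proof. Nor do we address the statements of \citet{ZHLL} about parameter estimates and confidence sets.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:walk}}\label{app:walk}

Put $M=\min\{S_1,\ldots,S_\ell\}$ and
\[
H=\min\{0,Z_1,\ldots,Z_1+\cdots+Z_{\ell-1}\},\qquad
H'=\min\{0,Z_2,\ldots,Z_2+\cdots+Z_\ell\},
\]
with $H=H'=0$ if $\ell=1$. These variables are integrable, and $M=Z_1+H'$.

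(i) \emph{Lack of memory.} We have $M=\eta_1-W$, where $W=\xi_1/t-H'$ is nonnegative and independent of $\eta_1$. For $w\ge0$, both $\PP(\eta_1>w)$ and $\EE(\eta_1-w)^+$ equal $e^{-w}$. Conditioning on $W$ gives
\[
\PP(M>0)=\EE M^+.
\]

(ii) \emph{Symmetry.} If $S_\ell\le0$, then $M^+=0$. If $S_\ell>0$, then $\min\{0,M\}=H$, and so $M^+=M-H$. Hence
\[
M^+=(Z_1+H'-H)\,\mathbf 1\{S_\ell>0\}.
\]
The shift $(Z_1,\ldots,Z_\ell)\mapsto(Z_2,\ldots,Z_\ell,Z_1)$ preserves the joint law, fixes $S_\ell$, and turns $H$ into $H'$. The terms in $H'$ and $H$ therefore cancel in expectation. By the same shift, $\EE[Z_j\mathbf 1\{S_\ell>0\}]$ has the same value for $j=1,\ldots,\ell$. Thus
\[
\EE M^+=\EE\big[Z_1\mathbf 1\{S_\ell>0\}\big]=\frac1\ell\,\EE S_\ell^+,
\]
which together with (i) proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

The function $\varphi(x)=\log(1-x)+\log(1+tx)$ is concave on $[0,1)$ and vanishes at $0$. Hence $\varphi(cx)\ge c\,\varphi(x)$ for $0\le c\le1$. Take $x=(t-1)/(2t)$, for which $e^{-\varphi(x)}=\rho$. Since $w_j\le w_i$ for $j\le i$, Markov's inequality and \eqref{eq:renyi} give
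\[
\PP(X_{(i)}>tY_{(i)})
\le\EE\,e^{x(X_{(i)}-tY_{(i)})/w_i}
=\prod_{j=1}^i e^{-\varphi(xw_j/w_i)}
\le e^{-\nu_i\varphi(x)}=\rho^{\nu_i},
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:mid}}\label{app:mid}

By Proposition~\ref{prop:tail} and the symmetry between the samples, the probability in \eqref{eq:uniform} is at most $2\sum_{a<i\le n}\rho^{\nu_i}$. Write $d=n+1-i$. Since $\max\{i,d\}\ge n/2$,
\[
\nu_i=d\Big(\frac1d+\cdots+\frac1n\Big)\ge\frac{di}{n}\ge\frac12\min\{i,d\}.
\]
Fix an integer $b\ge1$ and let $n\ge b$. We use this bound when $d>b$, and the bound $\nu_i\ge1/b+\cdots+1/n$ when $d\le b$. Then
\[
\sum_{a<i\le n}\rho^{\nu_i}
\le\sum_{i>a}\rho^{i/2}+\sum_{d>b}\rho^{d/2}+b\,\rho^{1/b+\cdots+1/n}.
\]
Letting $n\to\infty$ and then $b\to\infty$ proves \eqref{eq:uniform}.

If $\min\Lambda_n\to\infty$, then for each $a$ we eventually have $\Lambda_n\subseteq\{a+1,\ldots,n\}$. The right side of \eqref{eq:uniform} tends to $0$ as $a\to\infty$, so both maxima lie in $[1/t,t]$ with probability tending to one. This holds for every $t>1$.\qed

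\subsection{Proof of Theorem~\ref{thm:left}}\label{app:left}

(i) \emph{The limit.} Put $\Gamma_i=\xi_1+\cdots+\xi_i$ and $\Gamma'_i=\eta_1+\cdots+\eta_i$. In \eqref{eq:renyi} we have $nw_j\to1$ for each fixed $j$, so almost surely
\[
\max_{1\le i\le\ell}\frac{X_{(i)}}{Y_{(i)}}\longrightarrow
Q=\max_{1\le i\le\ell}\frac{\Gamma_i}{\Gamma'_i}\in(0,\infty).
\]
Each ratio $\Gamma_i/\Gamma'_i$ has a density, so $Q$ has no atoms. Its law is therefore non-degenerate, and its distribution function $R_\ell$ is continuous. Since $S_i=\Gamma'_i-\Gamma_i/t$, Proposition~\ref{prop:walk} gives
\[
R_\ell(t)=\PP(Q<t)=\PP(S_1>0,\ldots,S_\ell>0)=\frac1\ell\,\EE S_\ell^+.
\]

(ii) \emph{The formula.} The pair $(\Gamma_\ell,\Gamma'_\ell)$ has density $(xy)^{\ell-1}e^{-x-y}/((\ell-1)!)^2$ on $(0,\infty)^2$. Substitute $x=su$ and $y=s(1-u)$, so that $dx\,dy=s\,ds\,du$ and $y-x/t=s(1-ku)$. The integral over $s$ is $\int_0^\infty s^{2\ell}e^{-s}\,ds=(2\ell)!$, which leaves
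\begin{equation}\label{eq:beta}
R_\ell(t)=\frac{(2\ell)!}{\ell!\,(\ell-1)!}\int_0^{1/k}(1-ku)\,u^{\ell-1}(1-u)^{\ell-1}\,du.
\end{equation}
Expanding $(1-u)^{\ell-1}$ and integrating term by term, we obtain
\[
R_\ell(t)=\frac{(2\ell)!}{\ell!\,(\ell-1)!}\sum_{j=0}^{\ell-1}\binom{\ell-1}{j}\frac{(-1)^j\,k^{-\ell-j}}{(\ell+j)(\ell+j+1)}.
\]
The coefficient of $(-1)^jk^{-\ell-j}$ is
\[
\frac{(2\ell)!}{\ell!\,j!\,(\ell-1-j)!}\cdot\frac{(\ell-1+j)!}{(\ell+1+j)!}
=\frac1\ell\binom{2\ell}{\ell-1-j}\binom{\ell-1+j}{\ell-1}
=B_{\ell-1,j}.
\]
This is \eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

Assume \eqref{eq:two}. Let $u\in(0,1)$ be a continuity point of both quantile functions $F^{-1}$ and $G^{-1}$, and put $i=\lceil un\rceil$. The $i$th order statistic $U_{(i)}$ of $n$ uniform variables tends to $u$ in probability. The variables $X_{(i)}$ and $Y_{(i)}$ have the laws of $F^{-1}(U_{(i)})$ and $G^{-1}(U_{(i)})$, respectively. Hence
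\[
\frac{X_{(i)}}{Y_{(i)}}\xrightarrow{P}c=\frac{F^{-1}(u)}{G^{-1}(u)}\in(0,\infty).
\]
For large $n$ we have $i\in\Lambda_m$, so \eqref{eq:two} forces $c\le1$ and $1/c\le1$. Thus $F^{-1}=G^{-1}$ outside a countable set, which implies $F=G$.

Conversely, if $F$ and $G$ are both unit exponential, then \eqref{eq:two} follows from Theorem~\ref{thm:mid}, because $\min\Lambda_m>n\alpha_n\to\infty$.\qed

\subsection{Proof of Corollary~\ref{cor:all}}\label{app:all}

The variable $S_\ell/\ell$ has mean $1-1/t$ and variance $(1+t^{-2})/\ell$. It follows that $R_\ell(t)=\EE(S_\ell/\ell)^+\to(1-1/t)^+$ as $\ell\to\infty$. For each fixed $\ell$, Theorem~\ref{thm:left} gives
\[
\limsup_{n\to\infty}\PP(q_n\le t)\le R_\ell(t).
\]
Letting $\ell\to\infty$ proves the upper bound, and this settles the case $t\le1$. For $t>1$, Theorem~\ref{thm:left} and \eqref{eq:uniform} with $a=\ell$ give
\[
\liminf_{n\to\infty}\PP(q_n\le t)\ge R_\ell(t)-2\sum_{i>\ell}\rho^{i/2}.
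\]
Letting $\ell\to\infty$ proves the matching lower bound.\qed

\end{document}
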